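\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pa}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{The Price of Nonlinearity in Space-Filling Design\\ for Tame Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Many computer experiments call for a design whose outputs, rather than inputs, are evenly spread. If the model has $m$ parameters and Lipschitz constant $L$, much of its behavior can be confined to a fraction $L^{-m}$ of the parameter space. We determine how much of the resulting cost a sequential design can avoid when the dimensions are fixed and the model belongs to a tame (o-minimal) family, such as one given by a formula in arithmetic operations, exponentials and maxima. Each output has an integer depth between $0$ and $m$, defined by topology. At fixed accuracy, a derivative-free algorithm reaches all outputs of depth at most $k$ in $O(L^k)$ runs if $k\ge1$, and in $L^{o(1)}$ runs if $k=0$. On a hypercube, these exponents are optimal in the worst case over tame models of any given shape. One-to-one models have depth zero. If, in addition, the images of the faces of the parameter space have positive reach, then $N+O(N^{7/8})+(NL)^{o(1)}$ runs yield $N$ points that match, up to a factor $1+o(1)$, the best $N$-point design chosen with full knowledge of the model. This holds for the fill distance and for the Kantorovich--Rubinstein distance to the uniform distribution on the output manifold.
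\end{abstract}

\section{Introduction}\label{sec:intro}

A simulation code defines a map $f$ from a parameter space $\pa\subset\R^m$ to $\R^n$, and the set $\M=f(\pa)$ records everything that the model can do. When the map is strongly nonlinear, evenly spread parameters may reveal only a small part of $\M$. \citet{RZQ} therefore proposed to spread the outputs evenly, and set the goal of doing so with as few design points as possible. For smooth one-to-one models they analyzed an iteration of resampling and perturbation with $N$ runs per step. With exact Jacobians, their Kantorovich--Rubinstein error is of order $N^{-1/m}$ for $m\ge3$. Without derivatives, their bound contains a term of order nearly $N^{-1/(2m+2)}$ and requires a nondegenerate differential. In both cases the constants deteriorate as the parametrization becomes more nonlinear. Later designs for output spaces \citep{LA,Wang} have been assessed by simulation. This leaves open the question that motivates the subject: how many runs does nonlinearity really cost?

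Two maps of $[0,1]$ onto itself show what is at stake. The first rises from $0$ to $1$ on an unknown interval of length $1/L$. The second vanishes except for a spike of height $1$ on such an interval. They have the same image and comparable Lipschitz constants. Yet bisection fills the image of the first with $O(\log L)$ extra runs, while the second requires order $L$ runs. In higher dimensions there is no comparably cheap bisection. Even for maps of a cube that fix its boundary, finding a preimage contains Brouwer's fixed point problem, whose cost on general Lipschitz maps is polynomial in $L$ \citep{HPV,CD}. The hard instances for that problem, however, have more and more folds or turns as $L$ grows. A scientific model usually becomes steep in another way: its formula stays the same and its coefficients become extreme. Families of this kind are called tame.

In this paper, we find the worst-case exponent of $L$ for tame models in fixed dimensions. We attach to each output an integer, its \emph{depth}, which is unchanged by continuous reparametrizations that preserve the faces of $\pa$. At fixed accuracy, all outputs of depth at most $k$ can be reached in $O(L^k)+L^{o(1)}$ runs (Theorem~\ref{thm:upper}). When $\pa$ is a hypercube, an output of depth $k\ge1$ requires order $L^k$ runs on some tame family of the same shape, even with randomization (Theorem~\ref{thm:lower}). For one-to-one models the depth is zero, so the cost of nonlinearity is subpolynomial, and it is polylogarithmic for semialgebraic families. If the images of the faces also have positive reach, an asymptotically optimal $N$-point design costs $N+o(N)+(NL)^{o(1)}$ runs (Theorem~\ref{thm:exact}). No derivative is evaluated, and no lower bound on the Jacobian is needed.

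The idea is to keep an emulator of $f$ and run the model wherever the emulator predicts an output that has not been seen. Either the prediction is right and the design gains a useful point, or it is wrong and the emulator learns. For tame models, the emulator can be wrong only rarely. When it predicts nothing new on any face, a topological argument shows that no output of depth zero has been overlooked.

This differs from first fitting an accurate surrogate and then designing on the surrogate, as in the two-stage method of \citet{LA}. Our emulator may still be badly wrong somewhere when the algorithm stops. We prove only that its remaining errors cannot conceal the outputs we are after.

Section~\ref{sec:algorithm} defines depth and describes the algorithms. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:proofs} proves them, with one geometric estimate left to the appendix. Section~\ref{sec:examples} gives examples, including the exponential and torus models of \citet{RZQ}, which between them exhibit depths $0$, $1$ and $2$.

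\section{Mathematical Formulation and Algorithm Description}\label{sec:algorithm}

\subsection{Mathematical Formulation}

Let $\pa\subseteq[0,1]^m$ be a convex polytope of dimension $m$. Its faces include its vertices and $\pa$ itself, and $\pa^{(k)}$ denotes the union of the faces of dimension at most $k$. A \emph{model} is a continuous map $f:\pa\to[0,1]^n$, and a \emph{run} is one evaluation of it. The \emph{face images} are the sets $\M_F=f(F)$, and $\M=\M_\pa$. We write $|\cdot|$ for the Euclidean norm, $S^t$ for the closed $t$-neighborhood of a set $S$, and $K(t)$ for the least number of balls of radius $t$ that cover $\M$.

We judge a list of outputs $Z=(z_1,\dots,z_N)$ by its fill distance or by its Kantorovich--Rubinstein distance to a target distribution $\eta$:
\begin{equation}\label{eq:criteria}
\Phi_{\rm fill}(Z)=\max_{y\in\M}\min_i|y-z_i|,\qquad
\Phi_{\rm KR}(Z)=\sup_{\|\varphi\|_{\rm Lip}\le1}\Big\{\frac1N\sum_i\varphi(z_i)-\int\varphi\,d\eta\Big\}.
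\end{equation}
The second criterion is used only for one-to-one models. There $\eta$ is proportional to $\mu\,d\H^m$ on $\M$, where $\H^m$ is Hausdorff measure and $\mu$ is a known Lipschitz function on $\R^n$, bounded between positive constants. For either criterion $\Phi$, let $\Phi_N^*$ be its minimum over $Z\in\M^N$.

An \emph{o-minimal structure} over the real field is a collection of subsets of the spaces $\R^d$, called \emph{definable}. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals \citep{vdD}. A map is definable if its graph is. A family of models $\F=\{f_\theta\}$, indexed by a subset of some $\R^p$, is \emph{tame} if $(\theta,x)\mapsto f_\theta(x)$ is definable in such a structure. It is \emph{semialgebraic} if this map is semialgebraic. Any fixed formula built from arithmetic operations, $\exp$, $\log$, $\max$ and analytic functions restricted to compact boxes gives a tame family as its coefficients vary \citep{vdDM}. The coefficients and the Lipschitz constants may be unbounded.

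Call a continuous map $h:\pa\to\R^n$ \emph{carried} if $h(F)\subseteq\M_F$ for every face $F$. The \emph{depth} of $y\in\M$ is the least $k\ge0$ such that
\begin{equation}\label{eq:depth}
y\in h(\pa)\quad\text{for every carried map $h$ that agrees with $f$ on $\pa^{(k)}$.}
\end{equation}
It is at most $m$. In the two examples of Section~\ref{sec:intro}, every output of the rising map has depth $0$, by the intermediate value theorem. The positive outputs of the spike have depth $1$, since the zero map is carried. Two models have the \emph{same shape} if they have the same face images and are homotopic through carried maps.

\begin{proposition}\label{prop:depth}
\begin{itemize}
\item[(i)] Models of the same shape give the same depth to every output.
\item[(ii)] If $u:\pa\to\pa$ is continuous and maps each face into itself, then it maps each face onto itself, and $f\circ u$ has the same shape as $f$.
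\item[(iii)] If $f$ is one-to-one, then $h(F)=\M_F$ for every carried map $h$ and every face $F$, so all outputs have depth zero. All outputs also have depth zero if $f=\phi\circ A$, with $A$ linear and $\phi$ continuous and one-to-one.
\end{itemize}
\end{proposition}

The last case covers models that depend on their parameters only through a few identifiable combinations.

Several of our tools have well-known origins. Mistake bounds are due to \citet{Littlestone}, and learning by the ellipsoid method to \citet{MT}. \citet{KNY} showed that a search problem with a guaranteed solution needs few queries when the black box has a short description; that principle is the closest precedent for our upper bounds. The rational approximation of \citet{Newman} was used to represent Boolean combinations by polynomial signs in \citet{BRS} and \citet{KOS}. Lemma~\ref{lem:separation} combines that device with Yomdin--Gromov parametrization and with shifts like those of \citet{LSYZ}. Proposition~\ref{prop:depth}(ii) is a classical fact of Knaster--Kuratowski--Mazurkiewicz type, and topological certificates of coverage appear in \citet{dSG}. Local convex hulls are used to estimate manifolds in \citet{Divol}, and tube volumes are used to estimate curvature measures in \citet{CCM}.

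\subsection{Algorithm Description}\label{subsec:description}

Fix a tolerance $\delta\in(0,1/2]$ and put $\delta_0=\delta/(3\sqrt n)$. A run at $x$ may be inexact: it returns any $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\delta_0$.

Both algorithms keep a continuous emulator $g=(g_1,\dots,g_n)$. For each coordinate $j$ they store an integer $D$, initially $1$, and an ellipsoid in the coefficient space of the polynomials $p(x,z)$ of degree at most $D$ on $\R^m\times\R$. This space has dimension $s=\binom{D+m+1}{D}$, and the ellipsoid is initially the ball of radius $2^{D+1}$ about $0$. Its center $p$ is meant to be positive above the graph of $f_j$ and negative below it. The prediction is
\begin{equation}\label{eq:emulator}
g_j(x)=\min\Big\{1,\ \min_{0\le z\le1}\big[z+2\max\{0,-p(x,z)\}\big]\Big\}.
\end{equation}

The operation $\textsc{Test}(x)$ runs the model at $x$. The test is a \emph{hit} if $|\tilde f_j(x)-g_j(x)|\le2\delta_0$ for all $j$. In that case $g$ is left unchanged, and
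\begin{equation}\label{eq:hit}
|f(x)-g(x)|\le\delta.
\end{equation}
Otherwise the test is a \emph{miss}, and the ellipsoid of one offending coordinate $j$ is cut in half:
\begin{itemize}
\item If $g_j(x)>\tilde f_j(x)+2\delta_0$, put $z=\tilde f_j(x)+2\delta_0$ and keep the polynomials $q$ with $q(x,z)\ge p(x,z)$.
\item If $g_j(x)<\tilde f_j(x)-2\delta_0$, let $z$ attain the inner minimum in \eqref{eq:emulator} and keep those with $q(x,z)\le p(x,z)$.
\end{itemize}
The ellipsoid is then replaced by the smallest one containing the retained half. Once the number of cuts exceeds $T_D=2s(s+1)\ln(2^{D+2}\sqrt s)$, the integer $D$ is doubled, and the ellipsoid and the count are reset. The emulator uses neither $L$ nor any information about the family.

Algorithm~\ref{alg:general} searches $\pa^{(k)}$ exhaustively and relies on the emulator elsewhere. For $k=0$, the exhaustive search visits only the vertices and $L$ is not needed. The distance to an empty set is infinite.

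\begin{algorithm}[htb]
\caption{Space-Filling Algorithm (General Model)}\label{alg:general}
\begin{algorithmic}
\State \textbf{Input:} $k$, $\delta$, a spacing $r\ge4\delta$, and, if $k\ge1$, a Lipschitz bound $L$.
\State Run the model on a smallest $(\delta/L)$-net $X_0$ of $\pa^{(k)}$, or on any net of comparable size;
\State \quad for $k=0$, let $X_0$ be the set of vertices;
\State For $x\in\pa^{(k)}$, let $\bar f(x)$ be the value returned at a nearest point of $X_0$;
\State $X\gets\emptyset$, and $Y_F\gets\emptyset$ for every face $F$;
\Loop
\If{some $x\in\pa^{(k)}$ has $|g(x)-\bar f(x)|>3\delta$}
\State $\textsc{Test}(x)$;
\ElsIf{some face $F$ and $x\in F$ have $\dist(g(x),Y_F)>r$}
\State $\textsc{Test}(x)$; on a hit, add $g(x)$ to $Y_F$ and $x$ to $X$;
\Else
\State \Return $X$ and $(Y_F)_F$;
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

For one-to-one models, Algorithm~\ref{alg:exact} first calls Algorithm~\ref{alg:general} with a coarse spacing $r$ and reconstructs the face images. Let
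\begin{equation}\label{eq:hull}
\hat\M_F=\bigcup\Big\{\operatorname{conv}(S):\ S\subseteq\bigcup_{G\subseteq F}Y_G,\ \ \#S\le m+1,\ \ \operatorname{diam}S\le3r\Big\},
\end{equation}
where $G$ ranges over faces, and put $\hat\M=\hat\M_\pa$. Let $\hat\pi$ be a Borel nearest-point map onto $\hat\M$, and let $\Gamma_d$ be the volume of the unit ball in $\R^d$. With $\rho=\delta^{1/3}$, define a signed measure $\hat\nu$ by
\begin{equation}\label{eq:nuhat}
\int\varphi\,d\hat\nu=\rho^{m-n}\sum_{j=1}^{m+1}c_j\int_{\hat\M^{j\rho}}(\mu\varphi)(\hat\pi(y))\,dy,
\qquad c_j=(-1)^{j-1}\binom{m+1}{j}\frac{j^{m-n}}{\Gamma_{n-m}}.
\end{equation}
Let $\hat\eta$ be $\hat\nu$ divided by its total mass, and let $\hat\Phi$ be the criterion \eqref{eq:criteria} with $\hat\M$ and $\hat\eta$ in place of $\M$ and $\eta$. The algorithm chooses targets by minimizing $\hat\Phi$, which takes no runs, and then finds a parameter for each target. It keeps the same emulator throughout.

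\begin{algorithm}[htb]
\caption{Space-Filling Algorithm (One-to-One Model)}\label{alg:exact}
\begin{algorithmic}
\State \textbf{Input:} $N$, a criterion $\Phi$, and the bound $\tau$ of assumption A3 below.
\State $\delta\gets N^{-7/(4m)}$; \quad $r\gets\sqrt\delta$; \quad $C_0\gets2^{m+7}/\tau$;
\State Call Algorithm~\ref{alg:general} with $k=0$, and form the sets $\hat\M_F$;
\State Choose $(z_1,\dots,z_N)\in\hat\M^N$ minimizing $\hat\Phi$;
\For{$i=1:N$}
\While{$x_i$ is not set}
\If{some face $F$ and $x\in F$ have $\dist(g(x),\hat\M_F)>(C_0+1)\delta$}
\State $\textsc{Test}(x)$;
\Else
\State $\textsc{Test}(x)$ at a minimizer $x$ of $|g(x)-z_i|$; on a hit, set $x_i\gets x$;
\EndIf
\EndWhile
\EndFor
\State \Return $x_1,\dots,x_N$;
\end{algorithmic}
\end{algorithm}

\section{Convergence and Complexity Analysis}\label{sec:analysis}

A closed set has \emph{reach} greater than $\tau$ if, for some $\tau'>\tau$, every point within distance $\tau'$ of it has a unique nearest point in it. We use the following assumptions, with $0<\tau\le1$.
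\begin{itemize}
\item[A1.] $f$ belongs to a tame family $\F$ and is $L$-Lipschitz, where $L\ge1$.
\item[A2.] For each face $F$ there is a continuous map $\pi_F:\M_F^\tau\to\M_F$ with $|\pi_F(y)-y|\le\kappa\dist(y,\M_F)$.
\item[A3.] $f$ is one-to-one, each $\M_F$ has reach greater than $\tau$, and $\H^m(\M)\ge V>0$.
\end{itemize}
A3 implies A2 with $\kappa=1$. Neither assumption limits how unevenly the face images are parametrized. Constants $c$ and $C$ may depend on $\pa$ and $n$ and, when A2 or A3 is assumed, on $\kappa,\tau,V,\mu$. Constants $C_\F$ may also depend on $\F$, and $C_{\F,\gamma}$ on $\F$ and $\gamma$. None depends otherwise on $f$, or on $L$, $\delta$ or $N$.

\begin{theorem}\label{thm:upper}
Assume A1, and let $0\le k\le m$ and $0<\delta\le1/2$. For every $\gamma>0$, Algorithm~\ref{alg:general} with $r=4\delta$ stops after at most
\begin{equation}\label{eq:upper}
C\,K(\delta)+C\,(L/\delta)^k+C_{\F,\gamma}\,(L/\delta)^\gamma
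\end{equation}
runs. Every output of depth at most $k$ then lies within $\omega(\delta)$ of $f(X)$. The function $\omega$ depends only on $\pa$ and the face images, and $\omega(\delta)\to0$ as $\delta\to0$. Under A2, $\omega(\delta)\le C\delta$. If $\F$ is semialgebraic, the last term of \eqref{eq:upper} can be replaced by $C_\F\log^{4m+6}(L/\delta)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\pa=[0,1]^m$, let $f$ be a definable model, and let $y\in\M$ have depth $k\ge1$. There are a tame family $\F$ of models with the same shape as $f$, and constants $\epsilon_0,c_0,L_0>0$, such that the following holds for all $L\ge L_0$. Suppose that a randomized algorithm makes at most $T$ exact runs and, for every $L$-Lipschitz member of $\F$, obtains an output within $\epsilon_0$ of $y$ with probability at least $1/2$. Then $T\ge c_0L^k$. This is so even if the algorithm knows $\F$ and $L$.
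\end{theorem}

\begin{theorem}\label{thm:exact}
Assume A1 and A3, and let $\Phi$ be either criterion in \eqref{eq:criteria}. For every $\gamma>0$ and $N\ge C$, Algorithm~\ref{alg:exact} makes at most
\[
N+C\,N^{7/8}+C_{\F,\gamma}\,(NL)^\gamma
\]
runs, and the points it returns satisfy
\[
\Phi\big(f(x_1),\dots,f(x_N)\big)\le\big(1+C\,N^{-1/(6m)}\big)\,\Phi_N^*.
\]
Moreover, $cN^{-1/m}\le\Phi_N^*\le CN^{-1/m}$. If $\F$ is semialgebraic, the term $C_{\F,\gamma}(NL)^\gamma$ can be replaced by $C_\F\log^{4m+6}(NL)$.
\end{theorem}

The proofs are given in Section~\ref{sec:proofs}. Before turning to them, we comment on what the theorems say and on their limits.

Fix a definable model on the hypercube and a sufficiently small accuracy, and let $k$ be the largest depth of an output. If $k\ge1$, filling $\M$ takes $O(L^k)$ runs on every tame family of that shape and $\Omega(L^k)$ runs on some. If $k=0$, it takes $L^{o(1)}$ runs. The worst-case exponent is therefore always an integer. The lower bound concerns the shape, and a particular family of that shape may be easier.

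In Theorem~\ref{thm:exact}, the fraction of runs that do not become design points tends to zero whenever $L$ is at most a fixed power of $N$. For semialgebraic families this remains true when $L=\exp(N^{1/(4m+7)})$. The rate $N^{-1/m}$ is thus attained without derivatives, with the best leading constant, and for all $m\ge1$.

Our bounds count runs. For fixed $\pa$ and $n$, each step of Algorithm~\ref{alg:general} is an ellipsoid update or a semialgebraic problem in a bounded number of variables. Its number of arithmetic operations and real root extractions is therefore polynomial in its number of runs \citep{BPR}. We make no such claim for minimizing $\hat\Phi$ in Algorithm~\ref{alg:exact}. The constants $C_{\F,\gamma}$ are not explicit, and we do not claim that either algorithm is competitive at small budgets.

\section{Proofs}\label{sec:proofs}

Let $H$ be the largest number of misses that the emulator can make on $f$, over all sequences of tests and all admissible errors. Both upper bounds rest on the following estimate.

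\begin{proposition}\label{prop:misses}
Under A1, $H\le C_{\F,\gamma}(L/\delta)^\gamma$ for every $\gamma>0$. If $\F$ is semialgebraic, then $H\le C_\F\log^{4m+6}(L/\delta)$.
\end{proposition}

To prove it, we show that a polynomial of low degree separates the points above the graph of $f_j$ from those below. Write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative and bounds $|p|$ on the unit cube. Say that $p$ has \emph{size at most $D$} if $\deg p\le D$ and $\|p\|_1\le2^D$.

\begin{lemma}\label{lem:separation}
Fix a definable family of subsets of $[0,1]^d$ and $\gamma>0$. For every set $E$ in the family and every $\beta\in(0,1/2]$, there is a polynomial $p$ of size $O(\beta^{-\gamma})$ such that
\[
p\ge1\ \text{ on }E,\qquad p(v)\le-1\ \text{ whenever }v\in[0,1]^d\text{ and }\dist(v,E)\ge\beta.
\]
For a semialgebraic family, size $O(\log^2(1/\beta))$ suffices. The implied constants depend only on the family and $\gamma$.
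\end{lemma}

\begin{proof}
If $E$ is empty, take $p=-1$. Otherwise we proceed in three steps.

\emph{Step 1: reduction to semialgebraic sets.} Fix an integer $a>d/\gamma$. By the uniform parametrization theorem (\citealp{PW}; see also \citealp{BN}), $E$ is the union of the images of $O(1)$ maps of class $C^a$ on $(0,1)^d$, whose derivatives of order at most $a$ are $O(1)$. Divide their domains into cubes of side comparable to $\beta^{1/a}$, small enough that the Taylor polynomials of degree $a-1$ have error at most $\beta/4$. The images $B_1,\dots,B_J$ of the cubes under these polynomials satisfy
\[
J=O(\beta^{-d/a}),\qquad E\subseteq\bigcup_jB_j^{\beta/4},\qquad B_j\subseteq E^{\beta/4}.
\]
For a semialgebraic family, take instead $J=1$ and $B_1=E$.

Put $S_j=B_j^{\beta/2}$. If $v\in E$, the ball $B(v;\beta/5)$ is contained in some $S_j$. If $\dist(v,E)\ge\beta$, it is disjoint from every $S_j$. All the sets $S_j$ belong to one semialgebraic family. By quantifier elimination, there is a constant $b$ such that membership in each $S_j$ is determined by the signs of $b$ nonzero polynomials of degree at most $b$.

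\emph{Step 2: one semialgebraic set.} Fix $j$ and call these polynomials $q_1,\dots,q_b$. Scale them so that $\|q_i\|_1=2^{-b}$, which gives $|q_i|\le1$ on $[0,2]^d$. We first show that most small shifts of any point stay away from their zeros.

Let $U=\{1,\dots,16b^2\}^d/(16b^2)$. By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most $b$ vanishes on at most a fraction $1/(16b)$ of $U$. On any larger subset of $U$, the maximum of $|q|$ is therefore a norm on these polynomials. There are finitely many subsets, and all norms are equivalent. Hence, for some $c>0$, every such $q$ satisfies $|q|\ge c\|q\|_1$ outside a fraction $1/(16b)$ of $U$.

Put $\beta'=\beta/(5\sqrt d)$. For $v\in[0,1]^d$, the polynomial $u\mapsto q_i(v+\beta'u)$ has norm at least $(\beta'/2)^b\|q_i\|_1$, as one sees by inverting the substitution. So there is an integer $\ell=O(\log(1/\beta))$ such that, for each $v\in[0,1]^d$,
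\begin{equation}\label{eq:goodshift}
\min_i|q_i(v+\beta'u)|\ge2^{-\ell}\quad\text{for at least a fraction $15/16$ of the points }u\in U.
\end{equation}

Following \citet{Newman}, let
\[
\nu(t)=\prod_{i=0}^{\ell}(1+2^it)^{2b}.
\]
Then $\nu\ge0$ and $\nu(t)+\nu(-t)\ge1$ on $\R$. If $2^{-\ell}\le t\le1$, every ratio $|1-2^it|/(1+2^it)$ is at most $1$, and one with $1\le2^it\le2$ is at most $1/3$. Thus $\nu(-t)\le9^{-b}\nu(t)$.

Given $v$, choose $u\in U$ uniformly at random and put $t_i=q_i(v+\beta'u)$. Then choose $b$ independent signs, the $i$th being $\pm$ with probability $\nu(\pm t_i)/(\nu(t_i)+\nu(-t_i))$. Let $R_j(v)$ be the probability that these signs satisfy the condition defining $S_j$. By \eqref{eq:goodshift}, they are the true signs of the $t_i$ except with probability at most $1/16+b\,9^{-b}<1/4$. Consequently, for $v\in[0,1]^d$,
\[
R_j(v)\ge\tfrac34\ \text{ if }B(v;\beta/5)\subseteq S_j,\qquad
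R_j(v)\le\tfrac14\ \text{ if }B(v;\beta/5)\cap S_j=\emptyset.
\]
The function $R_j$ is rational. As its denominator take $Q_j=\prod_{u,i}(\nu(t_i)+\nu(-t_i))\ge1$. Since $\nu$ has degree $O(\ell)$ and norm $2^{O(\ell^2)}$, both $Q_j$ and $R_jQ_j$ are polynomials of size $O(\ell^2)$.

\emph{Step 3: the union.} Let $e=\lceil\log_2(2J)\rceil$ and
\[
p=2\Big(\sum_{j=1}^J(2R_j)^e-1\Big)\prod_{j=1}^JQ_j^{\,e}.
\]
On $E$, the sum is at least $3/2$. At points of the cube at distance at least $\beta$ from $E$, it is at most $J2^{-e}\le1/2$. So $p$ has the required signs and margins. It is a polynomial of size $O(Je\ell^2)$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:misses}]
Fix a coordinate $j$. The sets
\[
E=\{(x,z)\in\pa\times[0,1]:z\ge f_j(x)+\delta_0\}
\]
form a definable family as $f$ and $\delta_0$ vary. The function $z-f_j(x)$ is $2L$-Lipschitz, so points with $z\le f_j(x)-\delta_0$ are at distance at least $\delta_0/L$ from $E$. Lemma~\ref{lem:separation} gives a polynomial $p^*$ that is at least $1$ on $E$ and at most $-1$ at those points of $\pa\times[0,1]$. Its size is at most some $D^*$, where $D^*=O((L/\delta)^{\gamma/(2m+3)})$ in general and $D^*=O(\log^2(L/\delta))$ in the semialgebraic case.

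Suppose that $D\ge D^*$. Let $\mathcal B$ be the Euclidean ball of radius $1/(2\sqrt s)$ about $p^*$ in coefficient space. It lies in the initial ellipsoid, and its members differ from $p^*$ by at most $1/2$ on the unit cube. We claim that every cut retains $\mathcal B$.

In a cut of the first kind, $f_j(x)+\delta_0\le z<g_j(x)\le1$. Thus $p^*(x,z)\ge1$, whereas \eqref{eq:emulator} forces $p(x,z)<0$. In a cut of the second kind,
\[
z+2\max\{0,-p(x,z)\}=g_j(x)<f_j(x)-\delta_0<1.
\]
Thus $p^*(x,z)\le-1$, whereas $p(x,z)>-1/2$. The claim follows in both cases.

Each update multiplies the volume of the ellipsoid by at most $e^{-1/(2(s+1))}$ \citep{GLS}. Comparing with the volume of $\mathcal B$ shows that at most $T_D$ cuts occur, so $D$ is not doubled again. Hence $D\le2D^*$ throughout. Since $T_D=O(D^{2m+3})$, summing over the powers of two and the $n$ coordinates gives $H=O((D^*)^{2m+3})$.
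\end{proof}

We turn to the topological part of the argument.

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
For (i), let $f'$ have the same shape as $f$. Let $h$ be a carried map that agrees with $f$ on $\pa^{(k)}$ and omits $y$. For $\dim F\le k$ we have $\M_F=h(F)$, so $y\notin\M_F$. The homotopy from $f$ to $f'$, restricted to $\pa^{(k)}$, therefore omits $y$. Extend it to a homotopy starting at $h$, one face at a time in order of dimension, by retracting $F\times[0,1]$ onto $(F\times\{0\})\cup(\partial F\times[0,1])$. On $F$ the extension takes values in $\M_F\setminus\{y\}$. It ends at a carried map that agrees with $f'$ on $\pa^{(k)}$ and omits $y$. By symmetry, the two depths are equal.

For (ii), the straight-line homotopy from $u$ to the identity preserves every face, and hence the relative boundary of every face. So $u$ has degree one on each face of positive dimension and is onto. Composing this homotopy with $f$ gives the second assertion.

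For (iii), if $f$ is one-to-one, apply (ii) to $f^{-1}\circ h$. If $f=\phi\circ A$ and $y\in\M$, let $x$ be an extreme point of the polytope $f^{-1}(y)$, and let $F$ be the smallest face containing $x$. Then $A$ is one-to-one on $F$, since otherwise $x$ could move in both directions within $f^{-1}(y)$. The first case, applied to $f|_F$, gives $y\in h(F)$.
\end{proof}

The next lemma replaces a nearly carried map by a carried one.

\begin{lemma}\label{lem:straighten}
Let $f$ be a definable model. There are $t_0>0$ and a function $\omega_1$, tending to $0$ at $0$ and depending only on $\pa$ and the face images, with the following property. Suppose that $t\le t_0$, that $g:\pa\to\R^n$ is continuous, and that
\[
|g-f|\le t\ \text{ on }\pa^{(k)},\qquad g(F)\subseteq\M_F^t\ \text{ for every face }F.
\]
Then some carried map $h$ agrees with $f$ on $\pa^{(k)}$ and satisfies $|h-g|\le\omega_1(t)$ on $\pa$. If $g$ is semialgebraic, $h$ can be chosen definable.

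Under A2, whether or not $f$ is definable, the existence of $h$ holds with $\omega_1(t)=2(1+\kappa)^mt$ and $t_0=\tau/(2(1+\kappa)^m)$.
\end{lemma}

For $k=0$, the first hypothesis follows from the second.

\begin{proof}
A compact definable set is a definable retract of a neighborhood \citep[Chapter~8]{vdD}. Choose such retractions $\pi_F$ for the face images, and let $\omega_0(t)$ be the largest value of $|\pi_F(y)-y|$ over all $F$ and $y\in\M_F^t$. Then $\omega_0(t)\to0$ as $t\to0$. Put
\[
e_0=t,\qquad e_{j+1}=e_j+\omega_0(e_j+t),\qquad\omega_1(t)=e_m.
\]
These numbers are defined for small $t$ and tend to $0$ with $t$.

Start with $h=f$ on $\pa^{(k)}$. Suppose that $h$ has been defined on $\pa^{(j)}$, with $|h-g|\le e_j$, and let $F$ have dimension $j+1$. Extend $h-g$ from $\partial F$ to a continuous map $w$ on $F$ that vanishes at the barycenter and is linear along rays from it. Then $|w|\le e_j$, and $g+w$ takes values in $\M_F^{e_j+t}$. Set $h=\pi_F\circ(g+w)$ on $F$. This agrees with the earlier values on $\partial F$, takes values in $\M_F$, and satisfies $|h-g|\le e_{j+1}$. Each operation preserves definability.

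Under A2, use the given maps $\pi_F$ and $\omega_0(t)=\kappa t$. Then $e_j+t=2(1+\kappa)^jt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We count the runs for an arbitrary $r\ge4\delta$. The net has at most $C(L/\delta)^k$ points, and $|\bar f-f|\le2\delta$ on $\pa^{(k)}$. By \eqref{eq:hit}, every test in the first branch is a miss. A hit in the second branch adds a point to some $Y_F$. The points of $Y_F$ are more than $r$ apart, and each is within $\delta$ of a point of $\M_F$. Those points of $\M_F$ are more than $r/2$ apart, so $\#Y_F\le K(r/4)$. The algorithm therefore stops after at most
\begin{equation}\label{eq:count}
C(L/\delta)^k+CK(r/4)
\end{equation}
runs other than misses. There are at most $H$ misses, and Proposition~\ref{prop:misses} gives the stated bounds.

Now take $r=4\delta$. When the algorithm stops, $|g-f|\le5\delta$ on $\pa^{(k)}$, and $g(F)\subseteq Y_F^r\subseteq\M_F^{5\delta}$ for every face. If $5\delta\le t_0$, let $h$ be given by Lemma~\ref{lem:straighten}. An output $y$ of depth at most $k$ equals $h(x)$ for some $x$, by \eqref{eq:depth}. It is within $\omega_1(5\delta)$ of $g(x)$, which is within $5\delta$ of $f(X)$. Thus $\omega(\delta)=\omega_1(5\delta)+5\delta$ will do. For larger $\delta$, take $\omega(\delta)=\sqrt n$.
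\end{proof}

For the lower bound, we hide a copy of the model near a randomly placed set of codimension $k$. The projection away from this set is in the spirit of the deformation of \citet{FF}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a definable map that omits $y$.} Since $y$ has depth $k$, some carried map $g_0$ agrees with $f$ on $\pa^{(k-1)}$ and omits $y$. Let $3\epsilon_0=\dist(y,g_0(\pa))$. Approximate $g_0$ uniformly by a polynomial map and apply Lemma~\ref{lem:straighten}. This gives a definable carried map $g$ that agrees with $f$ on $\pa^{(k-1)}$ and satisfies $\dist(y,g(\pa))\ge2\epsilon_0$.

\emph{Step 2: making both maps Lipschitz.} Apply the strict triangulation theorem of \citet{Pawlucki} to the continuous definable map $(f,g)$. It gives a finite simplicial complex $\mathcal T$ and a definable homeomorphism $\chi:|\mathcal T|\to\pa$ such that each $\chi^{-1}(F)$ is a subcomplex and $(f,g)\circ\chi$ extends to a $C^1$ map near $|\mathcal T|$. Let $\chi':\pa\to|\mathcal T|$ be a simplicial approximation of $\chi^{-1}$. Then $\chi'(x)$ lies in the smallest closed simplex containing $\chi^{-1}(x)$, so $u=\chi\circ\chi'$ maps each face into itself.

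The maps $f\circ u$ and $g\circ u$ are definable. They are Lipschitz on each simplex of a triangulation of $\pa$, and hence on $\pa$. By Proposition~\ref{prop:depth}(ii), we may replace $f$ and $g$ by them, keeping the shape and the conclusions of Step~1.

\emph{Step 3: the family.} Let $a\in[1/4,3/4]^m$ and $0<w\le1/8$, and let $\clip$ denote projection onto $[0,1]$. Let $d_a(x)$ be the $k$th smallest of the numbers $|x_i-a_i|$. Define
\[
\psi_i(x)=\clip\Big(x_i+\frac{x_i-a_i}{\max\{w,\,d_a(x),\,|x_i-a_i|\}}\Big),\qquad
\sigma(x)=\clip\Big(\frac{d_a(x)}w-1\Big).
\]
Both $\psi$ and $\sigma$ are $O(1/w)$-Lipschitz, and $\psi$ maps each face into itself. If $d_a(x)\ge w$, at least $m-k+1$ of the fractions in $\psi$ equal $\pm1$, so $\psi(x)\in\pa^{(k-1)}$ and $f(\psi(x))=g(\psi(x))$. Hence
\[
f_{a,w}(x)=\begin{cases}
f(\psi(x)),& d_a(x)\le w,\\
g\big((1-\sigma(x))\psi(x)+\sigma(x)x\big),& d_a(x)\ge w,
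\end{cases}
\]
is well defined and carried. It is $(C_1/w)$-Lipschitz, with $C_1$ independent of $a$ and $w$, and
\begin{equation}\label{eq:hidden}
f_{a,w}(x)=g(x)\quad\text{whenever }d_a(x)\ge2w.
\end{equation}
These maps form a tame family $\F$.

We check that they have the shape of $f$. On a face of dimension less than $k$ we have $d_a\ge1/4$, so $f_{a,w}=g=f$ there. On a face $F$ of dimension at least $k$, consider the box where $|x_i-a_i|\le w$ for all coordinates that are free in $F$. On this box $d_a\le w$, and $\psi$ maps it onto $F$. So $f_{a,w}(F)=\M_F$ for every face. Finally, shrinking $\sigma$ linearly to zero deforms $f_{a,w}$ through carried maps to $f\circ\psi$, which has the shape of $f$.

\emph{Step 4: counting.} Take $w=C_1/L$ and $L_0=8C_1$, and choose $a$ uniformly at random. For fixed $x$, the probability that $d_a(x)<2w$ is at most $2^m(8w)^k$. Fix the random choices of the algorithm, and consider the first $T$ points that it would query if the answers came from $g$. By \eqref{eq:hidden}, except with probability $T2^m(8w)^k$, it queries the same points on $f_{a,w}$ and receives the same answers. All of these answers are at least $2\epsilon_0$ from $y$. Averaging over the random choices gives $T2^m(8w)^k\ge1/2$.
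\end{proof}

It remains to analyze Algorithm~\ref{alg:exact}. We use a basic fact about a set $S$ of reach greater than $\tau$ \citep[Theorem~4.8]{Federer59}. The nearest-point map $\pi$ is continuous on $S^\tau$, and
\begin{equation}\label{eq:reach}
(z-\pi(z))\cdot(b-\pi(z))\le\frac{|z-\pi(z)|\,|b-\pi(z)|^2}{2\tau},\qquad z\in S^\tau,\ b\in S.
\end{equation}

\begin{lemma}\label{lem:reconstruct}
Assume A1 and A3, and let $\delta\le c$. In Algorithm~\ref{alg:exact}, the Hausdorff distance between $\hat\M_F$ and $\M_F$ is at most $C_0\delta$ for every face $F$.
\end{lemma}

\begin{proof}
A point of $\hat\M_F$ is within $\delta$ of a convex combination $z$ of points $b_i\in\M_F$ whose diameter is at most $3r+2\delta\le4r$. Let $\pi$ be the nearest-point map of $\M_F$. Then $|b_i-\pi(z)|\le8r$. Taking the same convex combination of the inequalities \eqref{eq:reach} gives $|z-\pi(z)|\le32r^2/\tau$. Therefore $\hat\M_F\subseteq\M_F^t$ with $t=33\delta/\tau$.

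For the other inclusion, let $g$ be the emulator when Algorithm~\ref{alg:general} stops. Triangulate $\pa$ so finely that $g$ varies by at most $r$ on each simplex. For each vertex $v$ of the triangulation, let $G$ be the smallest face containing $v$, and choose $\tilde g(v)\in Y_G$ within $r$ of $g(v)$. Extend $\tilde g$ affinely on simplices. By \eqref{eq:hull}, $\tilde g(F)\subseteq\hat\M_F\subseteq\M_F^t$ for every face. Lemma~\ref{lem:straighten} with $\kappa=1$ gives a carried map $h$ within $2^{m+1}t\le C_0\delta$ of $\tilde g$. By Proposition~\ref{prop:depth}(iii), $\M_F=h(F)\subseteq\hat\M_F^{C_0\delta}$.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $f$ be Lipschitz and assume A3.
\begin{itemize}
\item[(i)] $K(t)\le Ct^{-m}$ for $0<t\le1$.
\item[(ii)] $cN^{-1/m}\le\Phi_N^*\le CN^{-1/m}$ for both criteria.
\item[(iii)] If $\delta\le c$ and $\hat\M$ is within Hausdorff distance $C_0\delta$ of $\M$, then $\hat\eta$ is well defined, and $|\int\varphi\,d\hat\eta-\int\varphi\,d\eta|\le C\delta^{2/3}$ for every $1$-Lipschitz function $\varphi$.
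\end{itemize}
\end{lemma}

This lemma is proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:count} and Lemma~\ref{lem:volume}(i), the call to Algorithm~\ref{alg:general} makes at most $Cr^{-m}=CN^{7/8}$ runs other than misses. In the subsequent loop, every test in the first branch is a miss, because $f(F)\subseteq\hat\M_F^{C_0\delta}$ by Lemma~\ref{lem:reconstruct}. Every hit in the second branch sets one $x_i$. The total number of runs is thus at most $N+CN^{7/8}+H$, and Proposition~\ref{prop:misses} bounds $H$ as claimed.

Whenever the second branch is taken, $g(F)\subseteq\M_F^{(2C_0+1)\delta}$ for every face. Lemma~\ref{lem:straighten} and Proposition~\ref{prop:depth}(iii) then give $\M\subseteq g(\pa)^{C\delta}$. Since $z_i\in\M^{C_0\delta}$, a hit yields $|f(x_i)-z_i|\le C\delta$.

By Lemmas~\ref{lem:reconstruct} and~\ref{lem:volume}(iii), $|\hat\Phi(Z)-\Phi(Z)|\le C\delta^{2/3}$ for every $Z$. Moving each entry of $Z$ by at most $t$ changes $\Phi$ by at most $t$. An optimal list in $\M^N$ can be moved into $\hat\M^N$ with $t=C_0\delta$, and $(z_i)$ minimizes $\hat\Phi$ on $\hat\M^N$. It follows that
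\[
\Phi\big(f(x_1),\dots,f(x_N)\big)\le\Phi_N^*+C\delta^{2/3}=\Phi_N^*+CN^{-1/m}N^{-1/(6m)}.
\]
Lemma~\ref{lem:volume}(ii) completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that sequential sampling is essential. The others compute depths and bounds for models of the kinds studied by \citet{RZQ}.

\begin{example}[A Hidden Active Region]
For $a\in[1/4,3/4]^m$ and $0<w\le1/4$, define a homeomorphism of $[0,1]^m$ by
\[
f_i(x)=\frac34\clip\Big(\frac12+\frac{x_i-a_i}{2w}\Big)+\frac{x_i}4.
\]
The family is semialgebraic, $L\le1/w$, and each face is its own image. Outputs in $(1/4,3/4)^m$ come only from $a+[-w,w]^m$. If $a$ is uniform, a design of $T$ points fixed in advance finds such an output with probability at most $T(4w)^m$. Fixed designs therefore need order $w^{-m}$ runs, whereas Algorithm~\ref{alg:exact} produces an asymptotically optimal design with $N+O(N^{7/8})+O(\log^{4m+6}(N/w))$ runs.
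\end{example}

\begin{example}[Exponential Model]
For $R\ge1$, let
\[
f_R(x)=\tfrac12\big(e^{-Rtx_1}+e^{-Rtx_2}\big)_{t=1,2,4}.
\]
This family is tame and has $L\le4R$. Up to scaling, $R=100$ gives the motivating example of \citet{RZQ}, and \citet{Wang} use the family as a difficult test case. By symmetry, every output is attained on the triangle $\pa=\{0\le x_1\le x_2\le1\}$.

To check A3 on the triangle, put $s=e^{-Rx_1}+e^{-Rx_2}$ and $q=(e^{-Rx_1}-e^{-Rx_2})^2$. These coordinates determine $x$, and
\[
2f_R=\Big(s,\ \frac{s^2+q}2,\ \frac{s^4+6s^2q+q^2}8\Big),
\]
so $f_R$ is one-to-one. The pair $(s,q)$ ranges over an affine copy, with distortion bounded uniformly in $R$, of
\[
\Omega=\{0\le s\le2,\ \ 0\le q\le\min(s,2-s)^2\}.
\]
Despite its two cusps, $\Omega$ has positive reach. Indeed, for $a,b\in\Omega$, the vector $b-a$ is within $|b-a|^2$ of the tangent cone at $a$, and Theorem~4.18 of \citet{Federer59} applies. Its three sides are smooth arcs. The face images are obtained from $\Omega$, its sides and its vertices by a compact family of polynomial diffeomorphisms of $\R^3$. So A3 holds uniformly in $R$ \citep[Theorem~4.19]{Federer59}.

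An asymptotically optimal design therefore costs $N+O(N^{7/8})+(NR)^{o(1)}$ runs. Theorem~\ref{thm:exact} also applies after composing with an unknown tame family of face-preserving Lipschitz homeomorphisms, which can move the active region anywhere in the interior.

On the full square the answer is different. The boundary is mapped onto an arc, and this boundary map extends over the square with values in the arc. Every output off the arc has depth $2$. Thus a single fold raises the worst-case cost of the shape from $L^{o(1)}$ to order $L^2$.
\end{example}

\begin{example}[Torus]
Let $f$ be the usual parametrization of an embedded torus by two angles, scaled to $[0,1]^2$. The four vertices have the same image, so a constant map is carried and every other output has positive depth. The edges map onto two circles, whose points have depth at most $1$. If $y$ lies on neither circle, the punctured torus $\M\setminus\{y\}$ deformation retracts onto their union. The loop $f|_{\partial\pa}$ is the commutator of the two generators of its free fundamental group, so no extension of the loop can omit $y$. The largest depth is therefore $1$, and the worst-case cost for this shape is of order $L$, where a grid would use $L^2$ runs.
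\end{example}

\begin{example}[ODE Models]
A family of stiff differential equations need not be tame. Under A2 or A3, however, our upper bounds use tameness only to bound $H$, and any continuous emulator satisfying \eqref{eq:hit} may be substituted. Suppose that runs are exact and that the Lipschitz model $f$ lies in a known family $\{f_\theta:\theta\in[0,1]^p\}$ with $\|f_\theta-f_{\theta'}\|_\infty\le\Lambda|\theta-\theta'|$. Take a grid of candidates, one of which is within $\delta/\sqrt n$ of $f$, and predict by the coordinatewise median of those not yet discarded. Declare a miss when a coordinate is wrong by more than $\delta/\sqrt n$, and discard the candidates that are wrong by that much. As in the halving algorithm \citep{Littlestone}, each miss removes at least half of them, so
\[
H\le p\log_2\big(2+\Lambda\sqrt{np}/\delta\big).
\]
For a one-to-one model satisfying A3, the number of additional runs is then logarithmic in the sensitivity $\Lambda$. This bound concerns information only, since computing the median may be very expensive.
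\end{example}

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $\pi$ be the nearest-point map of $\M$, and let $\lambda^n$ be Lebesgue measure. The local Steiner formula \citep[Theorem~5.6]{Federer59} provides finite signed measures $\Theta_i$ on $\M$ such that
\[
\lambda^n\big(\M^t\cap\pi^{-1}(B)\big)=\sum_{i=0}^n\Gamma_{n-i}\,t^{n-i}\,\Theta_i(B),\qquad0\le t\le\tau,
\]
for all Borel sets $B\subseteq\M$. If $B$ is closed, it is a compact Lipschitz image of a subset of $\R^m$, and so $\lambda^n(B^t)/(\Gamma_{n-m}t^{n-m})\to\H^m(B)$ as $t\to0$ \citep[3.2.39]{Federer69}. The left side of the Steiner formula is at most $\lambda^n(B^t)$, with equality for $B=\M$. Hence $\Theta_i=0$ for $i>m$, and $\Theta_m\le\H^m$ on $\M$ with equal total masses. Thus $\Theta_m$ is the restriction of $\H^m$ to $\M$.

It follows that $t^{m-n}\lambda^n(\M^t\cap\pi^{-1}(B))$ is a polynomial of degree at most $m$ with constant term $\Gamma_{n-m}\H^m(B)$. Its $(m+1)$st finite difference vanishes. For bounded Borel $\psi$ and $0<\rho\le\tau/(m+1)$, this gives
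\begin{equation}\label{eq:extrapolate}
\int_\M\psi\,d\H^m=\rho^{m-n}\sum_{j=1}^{m+1}c_j\int_{\M^{j\rho}}\psi(\pi(y))\,dy,
\end{equation}
with the coefficients $c_j$ of \eqref{eq:nuhat}. Also, the polynomial $v(t)=\lambda^n(\M^t)$ is bounded by $3^n$ on $[0,\tau]$, so its coefficients are bounded by $C$. Therefore $\H^m(\M)\le C$ and
\begin{equation}\label{eq:tube}
v(t)\le Ct^{n-m},\qquad v'(t)\le Ct^{n-m-1},\qquad0<t\le\tau.
\end{equation}

Part (i) follows from \eqref{eq:tube} by packing disjoint balls centered on $\M$.

For (ii), apply \eqref{eq:extrapolate} with $\rho=t$ to the indicator of a ball of radius $t$. This gives $\eta(B(y;t))\le Ct^m$ for small $t$, and the same bound is trivial for the remaining $t$. Any $N$ balls of radius $cN^{-1/m}$ then contain at most half the mass of $\eta$, which proves both lower bounds. The upper bound for the fill distance follows from (i).

For the upper bound on $\Phi_{\rm KR}$ when $m\ge2$, we remove mass greedily, as in \citet{Chevallier}. When mass $j/N$ remains, cover $\M$ by $j$ subsets of diameter at most $Cj^{-1/m}$. One of them holds remaining mass at least $1/N$, and we transport that amount to one of its points. The total cost is at most $CN^{-1}\sum_{j\le N}j^{-1/m}\le CN^{-1/m}$. When $m=1$, cut the arc $\M$ into $N$ pieces of equal mass, at cost at most $\H^1(\M)/N$.

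For (iii), let $\rho=\delta^{1/3}$ and $y\in\M^{(m+1)\rho}$, with $\delta$ small enough that $(m+1)\rho\le\tau/2$. Put $a=\pi(y)$ and choose $b\in\M$ within $C_0\delta$ of $\hat\pi(y)$. Then $|y-b|\le|y-a|+2C_0\delta$, while \eqref{eq:reach} gives
\[
|y-b|^2\ge|y-a|^2+\tfrac12|b-a|^2.
\]
Hence $|\hat\pi(y)-\pi(y)|\le C\sqrt{\delta\rho}$. Moreover, the symmetric difference of $\hat\M^{j\rho}$ and $\M^{j\rho}$ is contained in $\M^{j\rho+C_0\delta}\setminus\M^{j\rho-C_0\delta}$. By \eqref{eq:tube}, it has volume at most $C\delta\rho^{n-m-1}$.

Now compare \eqref{eq:nuhat} with \eqref{eq:extrapolate} for $\psi=\mu\varphi$. If $\varphi$ is $1$-Lipschitz and $|\varphi(0)|\le1$, we obtain
\[
\Big|\int\varphi\,d\hat\nu-\int_\M\mu\varphi\,d\H^m\Big|\le C\Big(\sqrt{\delta\rho}+\frac\delta\rho\Big)=2C\delta^{2/3}.
\]
Taking $\varphi=1$ and using $\H^m(\M)\ge V$ shows that the total mass of $\hat\nu$ is bounded below for small $\delta$. Dividing by the total masses proves (iii) when $\varphi(0)=0$. The general case follows because $\hat\eta$ and $\eta$ both have mass one.
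\end{proof}

\end{document}
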